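\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Separately Holonomic Functions \\ and the Holonomicity Test on Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\def\CC{{\bf C}}
\def\cR{{\cal R}}
\def\cH{{\cal H}}
\def\cS{{\cal S}}
\def\fg{\mathfrak{g}}
\def\fl{\mathfrak{l}}
\def\fn{\mathfrak{n}}
\def\fz{\mathfrak{z}}
\def\Wr{{\rm Wr}}
\def\QED{Q.E.D. \bigbreak}

\begin{document}
\maketitle

A holomorphic function is separately holonomic if it satisfies a linear differential equation with polynomial coefficients on each line parallel to a coordinate axis. We prove that these functions are exactly the finite sums $\sum h_\alpha e^{g_\alpha}$, where $h_\alpha$ is holonomic and $g_\alpha$ is an abelian integral in each variable, and we list the exponents $g_\alpha$ in two variables. We deduce that separately holonomic entire functions are holonomic, and that a set of directions suffices to test holonomicity if and only if it is not contained in a union of two hyperplanes.

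\section{Introduction}

The holonomic gradient descent of Sei, Takayama, Takemura, Nakayama, Nishiyama, Noro and Ohara \cite{HGD} minimizes a function $f(z_1,\ldots,z_d)$ by carrying its value from one iterate to the next with a linear differential equation. The function is assumed to be {\it holonomic}, that is, to satisfy non-zero equations
\begin{equation} \label{eq:hol}
 \sum_{j=0}^{r_i} a_{ij}(z)\,\partial_i^j f=0,\qquad a_{ij}\in\CC[z_1,\ldots,z_d],\quad i=1,\ldots,d .
\end{equation}
A single step uses less than this, namely an equation on the current search line. In the implementation of \cite[Remark 1]{HGD}, all search lines are parallel to the axes. This paper determines the functions for which such equations exist.

Let $f$ be holomorphic on a domain $U\subset\CC^d$, let $v\neq0$ be a vector, and put $\partial_v=\sum v_i\partial_i$. We say that $f$ is {\it holonomic along $v$} if, for every $z\in U$, the germ $t\mapsto f(z+tv)$ satisfies a non-zero linear differential equation with coefficients in $\CC[t]$. The order, the degree and the coefficients may depend on $z$ arbitrarily. We say that $f$ is {\it algebraic along $v$} if all these germs are algebraic, and {\it abelian along $v$} if $\partial_vf$ is algebraic along $v$. An {\it abelian integral} is a function whose first partial derivatives are all algebraic. We call $f$ {\it separately holonomic} if it is holonomic along all coordinate axes.

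Holomorphy, rationality and algebraicity can be tested one variable at a time. Holonomicity cannot: $x^y$ is separately holonomic and is not holonomic. Since a family of differential equations can depend on its parameters in a very transcendental way, it is not even clear that the singularities of a separately holonomic function lie on an algebraic set. We prove the following results for holomorphic functions.
\begin{enumerate}
\item Let $V$ be a finite spanning set of directions. A function is holonomic along all $v\in V$ if and only if it is a finite sum $\sum h_\alpha e^{g_\alpha}$, with $h_\alpha$ holonomic and $g_\alpha$ abelian along all $v\in V$. It then continues analytically outside an algebraic hypersurface (Theorem \ref{th:structure}).
\item Such a function is holonomic if and only if its branches span a finite dimensional vector space. In particular, it is holonomic if it is meromorphic on $\CC^d$ (Theorem \ref{th:branches}).
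\item Holonomicity along a set of directions implies holonomicity if and only if the set is not contained in a union of two hyperplanes. The least number of directions is $2d-1$ (Theorem \ref{th:directions}).
\item For the two axes of $\CC^2$, the exponents are spanned by abelian integrals, products $a(x)b(y)$ of abelian integrals, and integrals of the third kind with a moving pole (Theorem \ref{th:two}).
\end{enumerate}

Section \ref{sec:direction} translates the definitions into differential algebra, and Section \ref{sec:structure} proves the structure theorem. Sections \ref{sec:test} and \ref{sec:two} prove the other three theorems. Section \ref{sec:appl} returns to optimization and statistics. The known facts that we use are stated in the Appendix.

The theorems on separate rationality and algebraicity are in Bochner and Martin \cite[Chapter IX]{BM}. The closest earlier work that we know concerns equations with constant coefficients, that is, entire functions which are exponential polynomials in one variable or in each variable \cite{Ronkin1}, \cite{Ronkin2}. The Galois theory of linear equations with parameters is due to Cassidy and Singer \cite{CS}, and its finite dimensional case is studied in \cite{MOS}. The idea behind Lemma \ref{lem:grading}, that a derivation on an algebraic group is governed by its failure to preserve the unipotent radical, comes from Buium \cite{Buium}. Our treatment of units is Singer's proof \cite{Singer} of a theorem of Harris and Sibuya \cite{HS}. The condition on two hyperplanes is known in phase retrieval as the complement property \cite{BCE}.

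\section{Holonomic Functions along a Direction} \label{sec:direction}

We denote by $\Wr_v$ the Wronskian with respect to $\partial_v$. Let $\ell$ be a linear form with $\ell(v)=1$.

\begin{lemma} \label{lem:wronskian}
The function $f$ is holonomic along $v$ if and only if, for some $n$,
\begin{equation} \label{eq:wr}
 \Wr_v\left(\ell^a\,\partial_v^bf \;\middle|\; 0\le a,b\le n\right)=0
\end{equation}
identically. It is algebraic along $v$ if and only if the same holds with $f^b$ in place of $\partial_v^bf$.
\end{lemma}

{\it Proof}\/.
Analytic functions of one variable are linearly dependent exactly when their Wronskian vanishes. So (\ref{eq:wr}) is sufficient. Conversely, if $f$ is holonomic along $v$, the zero sets of these countably many Wronskians cover $U$. By Baire's theorem one of them has an interior point. The algebraic case is the same.
\QED

Hence these properties persist under analytic continuation. If $f$ is real analytic and $v$ is real, the same proof shows that real lines suffice.

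Fix a finite spanning set $V\subset\CC^d\setminus\{0\}$. Let $Q\subset\CC$ be a countable algebraically closed field containing the coordinates of all $v\in V$, and take the forms $\ell$ over $Q$. The word ``differential'' refers to all of $\partial_1,\ldots,\partial_d$ unless we say otherwise. Finitely many holomorphic functions generate a countable differential field over $Q(z)$. We embed it in a universal differential field $\Omega$ (Fact \ref{fact:universal}) and put
$$ K_v=\{c\in\Omega\mid\partial_vc=0\},\qquad K=\bigcap_{v\in V}K_v . $$
Let $k_v$ and $k$ be the algebraic closures of $K_v(z)=K_v(\ell)$ and $K(z)$ in $\Omega$. All four are algebraically closed differential fields.

For $f\in\Omega$ we take the conditions of Lemma \ref{lem:wronskian} as definitions. Then $f$ is algebraic along $v$ if and only if $f\in k_v$. It is holonomic along $v$ if and only if the $\partial_v^nf$ span a finite dimensional space over $K_v(z)$. For a sequence of successive derivatives, finite dimensionality over $K_v(z)$ and over $k_v$ are equivalent, because finite extensions of $K_v(z)$ are closed under differentiation.

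Let $\cR\subset\Omega$ be the set of elements holonomic along all $v\in V$. Let $\cH\subset\cR$ be the set of elements satisfying equations (\ref{eq:hol}) with coefficients in $K[z]$. Both are rings. They are differential rings, since $Pf=0$ gives $P(\partial_if)=-[\partial_i,P]f$. By Fact \ref{fact:constants}, one of our functions lies in $\cH$, or in $k$, exactly when it is holonomic, or algebraic, in the usual sense. We will often use the following consequence of (\ref{eq:wr}): {\it a differential homomorphism over $Q(z)$ sends elements of $\cR$ to elements of $\cR$}.

The first part of the next lemma is the classical theorem on separate algebraicity.

\begin{lemma} \label{lem:intersection}
\begin{enumerate}
\item $\bigcap_{v\in V}k_v=k$.
\item Let $u\in V$ and $f\in\Omega$. If the $\partial_u^nf$ span a finite dimensional space over $k_v$ for every $v\in V$, then they do so over $K(z)$.
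\end{enumerate}
\end{lemma}

{\it Proof}\/.
After a linear change of coordinates, $V$ contains the standard basis. Put $K_i=\ker\partial_i$, $K_I=\bigcap_{i\in I}K_i$ and $M_I=K_I(z)$. For $j\notin I$, the fields $K_I$ and $K_j$ are linearly disjoint over $K_{I\cup j}$ by Fact \ref{fact:constants}. Adjoining first $z_j\in K_I$ and then $z_i\in K_j$ $(i\in I)$, we see that $M_I$ and $M_j$ are linearly disjoint over $M_{I\cup j}$. So $T=M_I\otimes_{M_{I\cup j}}M_j$ is a subring of $\Omega$.

Suppose that a set $W\subset\Omega$ spans finite dimensional spaces over both $M_I$ and $M_j$. The $T$-module $TW$ is finitely generated and torsion free, so it embeds in some $T^n$. There $W$ lies in $(M_I\otimes W_2)^n$ and in $(W_1\otimes M_j)^n$, for some finite dimensional $M_{I\cup j}$-subspaces $W_1\subset M_I$ and $W_2\subset M_j$. Hence $W$ lies in $(W_1\otimes W_2)^n$, which is finite dimensional over $M_{I\cup j}$.

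By induction, a set which spans a finite dimensional space over every $M_i$ does so over $K(z)$. Apply this to $\{f^n\}$ and to $\{\partial_u^nf\}$.
\QED

\section{Structure Theorem for Separately Holonomic Functions} \label{sec:structure}

\begin{theorem} \label{th:structure}
Let $V\subset\CC^d\setminus\{0\}$ be a finite spanning set, and let $f$ be holomorphic on a domain $U$.
\begin{enumerate}
\item The function $f$ is holonomic along all $v\in V$ if and only if, on some non-empty open subset of $U$,
\begin{equation} \label{eq:main}
 f=h_1e^{g_1}+\cdots+h_me^{g_m},
\end{equation}
where each $h_\alpha$ is holonomic and each $g_\alpha$ is abelian along all $v\in V$.
\item Every function which is abelian along all $v\in V$ is holonomic. Hence a sum (\ref{eq:main}) continues analytically along every path outside an algebraic hypersurface.
\item If no difference $g_\alpha-g_\beta$ with $\alpha\ne\beta$ is an abelian integral, then the $e^{g_\alpha}$ are linearly independent over the ring of holonomic functions.
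\end{enumerate}
\end{theorem}

The exponential of an abelian integral is holonomic. So we can always collect terms until the condition in part 3 holds, and then the non-zero terms of (\ref{eq:main}) are unique.

The proof introduces a grading on $\cR$ whose part of degree zero is $\cH$, and shows that every non-zero graded part contains a unit. We first state four lemmas and derive the theorem from them.

We call a subring of $\Omega$ {\it $v$-admissible} if it is a Picard-Vessiot ring over $k_v$ for the single derivation $\partial_v$ (Fact \ref{fact:pv}) and is stable under all $\partial_i$. Two such rings generate a third one, as a block diagonal fundamental matrix shows. So their union $\cS_v$ is a differential ring.

\begin{lemma} \label{lem:admissible}
We have $\cR\subset\cS_v$ for every $v\in V$.
\end{lemma}

\begin{lemma} \label{lem:grading}
Let $S$ be $v$-admissible and let $\delta=\partial_u$ with $0\ne u\in Q^d$. Put $A=\{a\in S\mid\partial_va\in k_v\}$. For $a\in A$, let $S(a)$ be the union of the finite dimensional $k_v$-subspaces of $S$ which are stable under $\delta-a$.
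\begin{enumerate}
\item $S=\bigoplus_{a\in A/k_v}S(a)$ is a grading of the ring $S$. Each $S(a)$ is stable under all $\partial_i$, and $A\subset S(0)$.
\item If $s\in S(a)$ and $t\in S(b)$ are non-zero and $\delta(s/t)=0$, then $a-b\in k_v$.
\end{enumerate}
\end{lemma}

These gradings are compatible with inclusions. They give the {\it $(v,u)$-grading} of $\cS_v$, with degrees in the ${\bf Q}$-vector space
$$ \Lambda_v=\{a\in\cS_v\mid\partial_va\in k_v\}/k_v . $$
We call $e\neq0$ {\it exponential along $v$} if $\partial_ve/e\in k_v$. If such an $e$ lies in $S$, then so does $1/e$ by Fact \ref{fact:pv}. Then $a=\partial_ue/e$ lies in $A$ and $(\partial_u-a)e=0$. Thus $e$ is homogeneous of $(v,u)$-degree $\partial_ue/e$.

\begin{lemma} \label{lem:joint}
For $\lambda=(\lambda_{v,u})_{v,u\in V}$, let $\cR_\lambda$ be the set of elements of $\cR$ which are homogeneous of $(v,u)$-degree $\lambda_{v,u}$ for all $v,u$. Then $\cR=\bigoplus_\lambda\cR_\lambda$.
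\end{lemma}

\begin{lemma} \label{lem:simple}
Every non-zero differential ideal of $\cR$ contains $1$.
\end{lemma}

{\it Proof of Theorem \ref{th:structure}}\/.
We have $\cH\subset\cR_0$ by definition and $\cR_0\subset\cH$ by Lemma \ref{lem:intersection}. Thus $\cR_0=\cH$.

Let $\cR_\lambda\ne0$. Apply Lemma \ref{lem:simple} to the ideal generated by $\cR_\lambda$ and take the part of degree zero. We obtain $\sum r_if_i=1$ with non-zero $f_i\in\cR_\lambda$ and $r_i\in\cR_{-\lambda}$. The products $r_if_j$ lie in $\cH$. A basis of the $K(z)$-span of their derivatives satisfies an integrable Pfaffian system, which has a fundamental matrix in $\Omega$ by Fact \ref{fact:universal}. So these products lie in a Picard-Vessiot ring $T\subset\cH$ over $k$. By Facts \ref{fact:pv} and \ref{fact:groups}, the Picard group of $T$ is finite.

Put $M=\sum Tf_i$ and $M'=\sum Tr_i$. Then $MM'=T$, so $r_1M$ is an invertible ideal of $T$, and some power $(r_1M)^n$ is principal. Hence $M^n=Te_0$ with $e_0\in\cR_{n\lambda}$. Since $e_0(M')^n=T$, the element $e_0$ is a unit of $\cR$.

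For each $v$, the element $e_0$ is then a unit of a $v$-admissible ring. By Fact \ref{fact:groups}, the Galois group of that ring acts on $e_0$ through a character. Therefore $\partial_ve_0/e_0$ is invariant and lies in $k_v$. An $n$-th root $e$ of $e_0$ is also exponential along every $v\in V$. So $e$ is a homogeneous unit of $\cR$. Its degree is $\lambda$, because the group of degrees is torsion free. We conclude that
$$ \cR_\lambda=\cH\, e . $$

Now let $f$ be holonomic along all $v\in V$. By Lemma \ref{lem:joint} we have $f=\sum h_\alpha e_\alpha$ in $\Omega$, with $h_\alpha\in\cH$ and $e_\alpha$ exponential along all $v\in V$. Adjoin to the differential field of $f$ the $h_\alpha$, the $e_\alpha$, and the constants in the equations of the $h_\alpha$. Fact \ref{fact:seidenberg} realizes the resulting field by meromorphic functions on a subdomain of $U$, and it preserves the Wronskian identities. On a small ball we put $g_\alpha=\log e_\alpha$ and obtain (\ref{eq:main}). The converse follows from Lemma \ref{lem:wronskian} and the closure of holonomic functions of one variable under sums and products.

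If $g$ is abelian along all $v\in V$, then $g\in\cR$, and $g$ has degree zero by Lemma \ref{lem:grading}. So $g$ is holonomic. Holonomic functions continue outside the singular locus of their Pfaffian systems, which proves part 2. Finally, $e^g$ has $(v,u)$-degree $\partial_ug$ modulo $k_v$. By Lemma \ref{lem:intersection}, $e^{g_\alpha}$ and $e^{g_\beta}$ have the same degree only if $g_\alpha-g_\beta$ is an abelian integral. This proves part 3.
\QED

It remains to prove the four lemmas.

\bigbreak
{\it Proof of Lemma \ref{lem:admissible}}\/.
Let $0\ne f\in\cR$. For each $u\in V$, condition (\ref{eq:wr}) is a non-zero algebraic differential equation for $f$ in $\partial_u$. Hence some $\partial_u^nf$ is a rational function over $Q(z)$ of lower $\partial_u$-derivatives. Since $V$ spans, induction on the order shows that all derivatives of $f$ lie in a finitely generated extension field of $Q(z)$.

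Let $\kappa\subset k_v$ be a countable differential field containing $Q(z)$ and the coefficients of a linear equation for $f$ in $\partial_v$. The conjugates of $f$ under ${\rm Aut}(\Omega/\kappa)$ lie in $\cR$ and satisfy this equation. Choose among them a basis $f=w_1,\ldots,w_r$ of their $K_v$-span, and let $Y$ be its Wronskian matrix. An automorphism over $\kappa$ multiplies $Y$ on the right by a matrix in $GL_r(K_v)$. So it fixes $P=(\partial_vY)Y^{-1}$, and $P$ has entries in $k_v$ by Fact \ref{fact:universal}.

Let $F$ be the differential field generated by the $w_i$ over $k_v$. By the first paragraph, it is generated as a field by the entries of the $\partial^\beta Y$ with $|\beta|\le n$, for some $n$. Let $Y_n$ be the matrix of multiplication by $\sum_{|\beta|\le n}\partial^\beta Y\,\epsilon^\beta/\beta!$ on $(\Omega[\epsilon]/(\epsilon)^{n+1})^r$, where $\epsilon=(\epsilon_1,\ldots,\epsilon_d)$. Define $P_n$ in the same way. Then $Y_n$ is invertible and $\partial_vY_n=P_nY_n$. The corresponding Picard-Vessiot ring consists of the elements of $F$ which are holonomic along $v$. So it contains $f$ and is stable under all $\partial_i$.
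\QED

{\it Proof of Lemma \ref{lem:grading}}\/.
Let $G$ be the Galois group of $S$. We identify $S$, as a $k_v$-algebra with a $G$-action, with $k_v\otimes K_v[G]$. Write $G=N\rtimes L$ with $N$ unipotent and $L$ reductive, and let $\fg=\fn\oplus\fl$ be the Lie algebra. Let $Z\subset L$ be the largest central torus of $G$. Its Lie algebra $\fz$ is the intersection of $\fl$ with the center of $\fg$. Let $S=\bigoplus_\chi S_\chi$ be the weight decomposition under $Z$.

An element $a\in S$ lies in $A$ if and only if $\sigma a-a\in K_v$ for all $\sigma\in G$. Thus $A$ is the direct sum of $k_v$ and the space of additive characters $G\to{\bf G}_a$. Its elements are fixed by $L$.

For $s\ne0$, let $\nu(s)$ be the degree of the polynomial map $X\mapsto\exp(X)s$ on $\fn$, and put $\nu(0)=-\infty$. Then $\nu(st)=\nu(s)+\nu(t)$, and $\nu(a)=1$ for $a\in A\setminus k_v$. A derivation $\theta$ of $S$ with $[\theta,\fn]\subset\fn$ does not increase $\nu$. Indeed, suppose that $X^{n+1}s=0$ for all $X\in\fn$, and put $X'=[\theta,X]$. Then $X^{n+1}\theta s=-\sum_{p+q=n}X^pX'X^qs$, and the sum is the coefficient of $\epsilon$ in $(X+\epsilon X')^{n+1}s=0$.

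\medskip
{\it Step 1: correction for $L$.}
Choose a model of $L$ over $Q$, and let $L_0$ be its group of $Q$-points. As a $Q$-vector space, $S$ is a rational representation of $L_0$, with the same isotypic components as for $L$. For $\sigma\in L_0$, the derivation $\sigma\delta\sigma^{-1}-\delta$ is $k_v$-linear and commutes with $\partial_v$, so it lies in $\fg$. Hence $L_0$ acts on $Q\delta\oplus\fg$, with trivial quotient $Q$.

This action is rational. In fact, an element of $Q\delta\oplus\fg$ is determined by its coefficient of $\delta$ and by its restriction to a finite dimensional $L_0$-stable $Q$-space which generates $S$ over $k_v$. By complete reducibility, some $\delta'\in\delta+\fg$ commutes with $L_0$.

The derivation $\delta'$ preserves the isotypic components. It commutes with the Lie algebra of the model, so $[\delta',\fl]\subset\fl$. Each $S_\chi$ is a sum of isotypic components and is stable under $\fg$. Hence it is stable under $\delta$. Since $u$ was arbitrary, it is stable under all $\partial_i$.

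\medskip
{\it Step 2: correction for $N$.}
The operator $\Delta=[\delta',\,\cdot\,]$ is a derivation of the Lie ring $\fg$, and $\Delta(cX)=\delta(c)X+c\Delta X$ for $c\in K_v$. Let ${\cal B}$ be the unital associative $K_v$-algebra generated by ${\rm ad}\,\fg$. We claim that
\begin{equation} \label{eq:nil}
 \fz\oplus\fn=\{X\in\fg\mid {\rm tr}({\rm ad}X\cdot B)=0 \mbox{ for all } B\in{\cal B}\}.
\end{equation}
The condition on the right says that ${\rm ad}X$ lies in the radical of ${\cal B}$, that is, it kills the composition factors of the adjoint representation. The ideal $\fn$ kills them, and their direct sum is isomorphic to $\fg$ as an $L$-module. This proves (\ref{eq:nil}).

We have $[\Delta,{\rm ad}X]={\rm ad}(\Delta X)$, hence $[\Delta,{\cal B}]\subset{\cal B}$. Writing $\Delta$ in a basis gives ${\rm tr}[\Delta,B]=\delta({\rm tr}B)$. Therefore $\Delta$ preserves the right side of (\ref{eq:nil}). For a basis $Z_j$ of $\fz$ we can thus write
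$$ \Delta X\equiv\sum_j\beta_j(X)Z_j\pmod{\fn},\qquad X\in\fn . $$
The $\beta_j$ are $K_v$-linear. They vanish on $[\fg,\fn]$, because $\Delta[\fg,\fn]\subset[\fg,\fz\oplus\fn]\subset\fn$. So $a_j(\exp(X)l)=\beta_j(X)$, for $X\in\fn$ and $l\in L$, defines an additive character $a_j\in A$ with $Xa_j=\beta_j(X)$. Put
$$ \delta''=\delta'+\sum_ja_jZ_j,\qquad \delta^*=\delta+\sum_ja_jZ_j\ \in\ \delta''+\fg . $$
Since $[a_jZ_j,X]=-\beta_j(X)Z_j$ for $X\in\fn$, we obtain $[\delta'',\fn]\subset\fn$. Also $\delta''$ commutes with $L_0$, and $[\delta'',\fl]\subset\fl$. In particular, neither $\delta''$ nor $\delta^*$ increases $\nu$.

\medskip
{\it Step 3: local finiteness.}
Let $S_{\rho,n}$ be the space of elements with $\nu\le n$ in the isotypic component of an irreducible representation $\rho$ of $L$. As functions of $\exp(X)l$, they have degree at most $n$ in $X$ and are matrix coefficients of $\rho$ in $l$. So $S_{\rho,n}$ is finite dimensional over $k_v$. It is stable under $\delta''$. The $\fg$-module that it generates is finite dimensional over $k_v$ and stable under $\delta''$, hence under $\delta^*$. Thus $\delta^*$ is locally finite over $k_v$.

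On $S_\chi$ we have $\delta^*=\delta-a_\chi$, where $a_\chi=-\sum_jd\chi(Z_j)a_j$. Therefore $S_\chi\subset S(a_\chi)$.

\medskip
{\it Step 4: conclusion.}
For $a\in A$, the operator $\delta-a$ preserves every $S_\chi$. If $a-a_\chi\notin k_v$ and $0\ne s\in S_\chi$, then
$$ (\delta-a)s=\delta^*s+(a_\chi-a)s $$
has $\nu$-value $\nu(s)+1$. Since $\nu$ is bounded on a finite dimensional space, $s\notin S(a)$. Hence $S(a)$ is the sum of the $S_\chi$ with $a_\chi\equiv a$ modulo $k_v$. This proves part 1.

Two additive characters which are congruent modulo $k_v$ are equal. So in part 2 we may assume that $\delta-a=\delta^*$ on $S(a)$ and $\delta-b=\delta^*$ on $S(b)$. Then $t\,\delta s=s\,\delta t$ gives $(a-b)st=s\,\delta^*t-t\,\delta^*s$. Hence $\nu(a-b)\le0$, that is, $a-b\in k_v$.
\QED

{\it Proof of Lemma \ref{lem:joint}}\/.
Fix $(v,u)$ and put $\Psi={\rm Hom}(\Lambda_v,Q^\times)$. This group is divisible and separates the points of $\Lambda_v$. For $\psi\in\Psi$, multiplication by $\psi(a)$ in degree $a$ is a differential automorphism $\sigma_\psi$ of $\cS_v$ over $k_v$. So it preserves $\cR$. By the independence of characters, the $(v,u)$-components of $f\in\cR$ are $Q$-linear combinations of the $\sigma_\psi f$. Thus they lie in $\cR$.

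Now let $f\in\cR$ have $(v,u)$-degree $a$, and let $f=\sum f_b$ be its decomposition into non-zero components for another pair $(v',u')$. By Fact \ref{fact:universal}, $\sigma_\psi$ agrees on $Q(z)$ and on the $f_b$ with an automorphism $\tau$ of $\Omega$. This $\tau$ preserves $k_{v'}$ and $\cS_{v'}$, and it carries the $(v',u')$-degree $b$ to $\tau b$. So the $\sigma_\psi f_b$ are homogeneous of distinct $(v',u')$-degrees, and their sum is $\psi(a)f$.

It follows that $\psi(a)^{-1}\sigma_\psi$ permutes the $f_b$. A divisible group acts trivially on a finite set. Hence $\sigma_\psi f_b=\psi(a)f_b$ for all $\psi$, and every $f_b$ has $(v,u)$-degree $a$. We can therefore decompose with respect to all pairs in succession.
\QED

{\it Proof of Lemma \ref{lem:simple}}\/.
We first show that non-zero elements of $\cS_v$ of distinct $(v,u)$-degrees are linearly independent over $K_u$. Let $\sum_{j=0}^nc_jw_j=0$ be a minimal relation, where $w_j$ has degree $a_j$. Let $W_j\ne0$ be the $\partial_u$-Wronskian of the $w_i$ with $i\ne j$. It has degree $\sum_ia_i-a_j$. By Cramer's rule, $W_1/W_0=-c_1/c_0\in K_u$. Part 2 of Lemma \ref{lem:grading} gives $a_0=a_1$ in $\Lambda_v$, a contradiction.

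Let $I$ be a non-zero differential ideal. Suppose that $0\ne w\in I$ is exponential along every direction in a subset $V'\subset V$, possibly empty, and let $u\in V\setminus V'$. We construct an element of $I$ which is exponential along every direction in $V'\cup\{u\}$.

Let $\kappa\subset k_u$ be a countable differential field containing $Q(z)$ and the coefficients of a linear equation for $w$ in $\partial_u$. The conjugates $w'$ of $w$ under $\Gamma={\rm Aut}(\Omega/\kappa)$ lie in $\cR$, are exponential along $V'$, and span a finite dimensional $K_u$-space. Call the family
$$ (\partial_uw'/w' \bmod k_v)_{v\in V'} $$
the type of $w'$. By the first paragraph there are finitely many types. So the stabilizer $\Gamma'$ of the type of $w$ has finite index in $\Gamma$.

Among the conjugates of the same type as $w$, choose a basis $w=w_1,\ldots,w_r$ of their $K_u$-span. Put $W=\Wr_u(w_1,\ldots,w_r)\ne0$. Expansion along the first column shows that $W\in I$. The group $\Gamma'$ multiplies $W$ by elements of $K_u$. Hence $\partial_uW/W$ has a finite $\Gamma$-orbit and lies in $k_u$ by Fact \ref{fact:universal}.

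For $v\in V'$, the equality of types gives $\partial_u(w_j/w)\in k_v\,(w_j/w)$. Therefore
$$ W=w^r\,\Wr_u(1,w_2/w,\ldots,w_r/w)\in k_v\,w_1\cdots w_r , $$
and $W$ is still exponential along $v$.

By induction, $I$ contains an element which is exponential along all of $V$. Its inverse has the same property, and so lies in $\cR$.
\QED

\section{Holonomicity Test on Lines} \label{sec:test}

Let $\Sigma\subset\CC^d$ be an algebraic hypersurface and put $\pi=\pi_1(\CC^d\setminus\Sigma,o)$. The meridians around an irreducible component $D$ of $\Sigma$ are conjugate in $\pi$. We denote by $\pi_D$ the normal subgroup that they generate. Since $\CC^d$ is simply connected, the $\pi_D$ generate $\pi$. Let $\pi_v\subset\pi$ be the image of the fundamental group of $(o+\CC v)\setminus\Sigma$.

\begin{lemma} \label{lem:loops}
The following hold when $o$ lies outside a proper algebraic subset depending on $\Sigma$ and $v$. Here $\varphi$ is a germ at $o$ which continues along all paths in $\CC^d\setminus\Sigma$.
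\begin{enumerate}
\item If $D+\CC v\neq D$, then $\pi_D\subset\pi_v$.
\item If $\partial_v\varphi=0$, then $\pi_v$ fixes $\varphi$. If $\varphi$ is algebraic along $v$, then its $\pi_v$-orbit is finite.
\item If $\varphi$ is abelian along $v$ and its $\pi_v$-orbit is finite, then $\varphi$ is algebraic along $v$.
\end{enumerate}
\end{lemma}

{\it Proof}\/.
Take coordinates $(z_1,z')$ with $\partial_v=\partial_1$. Remove from $\CC^d\setminus\Sigma$ the zeros of the leading coefficient and of the discriminant, with respect to $z_1$, of a reduced equation of $\Sigma$. Take $o$ in the remaining set $X$. The projection to $z'$ makes $X$ a locally trivial bundle of punctured lines. The fundamental group of a fibre has normal image in $\pi_1(X)$, which surjects onto $\pi$. So $\pi_v$ is normal. A component with $D+\CC v\ne D$ meets the line $o+\CC v$ transversally, so $\pi_v$ contains one of its meridians. This proves part 1.

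A germ in $z'$ is unchanged by continuation along a fibre. If $\varphi$ is algebraic along $v$, Lemma \ref{lem:wronskian} gives a non-trivial relation $\sum c_{ab}(z')z_1^a\varphi^b=0$ with meromorphic germs $c_{ab}$. The whole $\pi_v$-orbit satisfies this relation, which proves part 2.

In part 3, the restriction of $\varphi$ to each nearby fibre is an abelian integral with finitely many branches. Its periods and residues vanish, so it is algebraic.
\QED

\begin{theorem} \label{th:branches}
Let $f$ be holonomic along all directions of a spanning set. Then $f$ is holonomic if and only if its branches at a generic point span a finite dimensional space over $\CC$. In particular, $f$ is holonomic if it extends to a meromorphic function on $\CC^d$.
\end{theorem}

{\it Proof}\/.
The branches of a holonomic function satisfy the same system (\ref{eq:hol}), so the condition is necessary. For the converse, take a finite spanning subset $V$. Write $f$ as in (\ref{eq:main}), with all $h_\alpha\neq0$ and with the $e^{g_\alpha}$ independent as in Theorem \ref{th:structure}. Let $\Sigma$ contain the singular loci of all $h_\alpha$ and $g_\alpha$.

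Fix $v\in V$. The subgroup $\pi_v'\subset\pi_v$ fixing all $\partial_vg_\alpha$ has finite index. For $\gamma\in\pi_v'$, put $p_\alpha=\gamma g_\alpha-g_\alpha$. Then $\partial_vp_\alpha=0$, so $\gamma^ng_\alpha=g_\alpha+np_\alpha$. The Jordan form of $\gamma$ gives $\gamma^nh_\alpha=\sum_\mu\mu^nh_{\alpha\mu}(n)$, where $\mu\in\CC^\times$ and $h_{\alpha\mu}(n)$ is a polynomial in $n$ with holonomic coefficients. Thus
$$ \gamma^nf=\sum_{\alpha,\mu}(\mu e^{p_\alpha})^n\,h_{\alpha\mu}(n)\,e^{g_\alpha}. $$

By assumption, this sequence of germs satisfies a linear recurrence with coefficients in $\CC$. The sequences $n^j\rho^n$ are linearly independent over the field of germs. So, for each non-constant germ $\rho$, the terms with $\mu e^{p_\alpha}=\rho$ sum to zero. Each $\alpha$ occurs at most once among them. The independence of the $e^{g_\alpha}$ now gives $h_{\alpha\mu}(0)=0$ for all $\mu$ whenever $p_\alpha$ is not constant. Since $h_\alpha=\sum_\mu h_{\alpha\mu}(0)\ne0$, every $p_\alpha$ is constant.

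Hence $\pi_v'$ fixes every $\partial_ig_\alpha$. This function is abelian along $v$, because $k_v$ is a differential field. By Lemma \ref{lem:loops} it is algebraic along $v$. This holds for all $v\in V$, so it is algebraic by Lemma \ref{lem:intersection}. Therefore $e^{g_\alpha}$ and $f$ are holonomic.
\QED

\begin{theorem} \label{th:directions}
For a set $V\subset\CC^d\setminus\{0\}$, the following are equivalent.
\begin{enumerate}
\item Every holomorphic function on a domain of $\CC^d$ which is holonomic along all $v\in V$ is holonomic.
\item The set $V$ is not contained in a union of two linear hyperplanes.
\end{enumerate}
Thus $2d-2$ directions never suffice, and $2d-1$ directions suffice when any $d$ of them are linearly independent.
\end{theorem}

{\it Proof}\/.
Suppose that $V\subset\ker\ell_1\cup\ker\ell_2$ for non-zero linear forms $\ell_1,\ell_2$. On each line with direction in $V$, the function $f=\ell_1^{\ell_2}$ is a power or an exponential of an affine function. Its branches $e^{2\pi in\ell_2}f$ are linearly independent, so it is not holonomic.

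Conversely, assume condition 2. The equations $\ell_1(v)\ell_2(v)=0$ for $v\in V$ have no solution with $\ell_1,\ell_2\ne0$. By Hilbert's basis theorem, finitely many of them have none. So we may assume that $V$ is finite. By Theorem \ref{th:structure}, it suffices to show that a function $g$ which is abelian along all $v\in V$ is an abelian integral.

The function $g$ is holonomic. Let $\Sigma$ contain its singular locus, and let $W$ be the finite dimensional span of its branches at a generic point. Every element of $\partial_vW$ is algebraic along $v$. So $\pi_v$ acts on $\partial_vW$ through a finite group.

For a component $D$ of $\Sigma$, the set $T_D=\{v\mid D+\CC v=D\}$ is a proper linear subspace. By condition 2, the set $V\setminus T_D$ spans $\CC^d$. Hence the space $dW$ of differentials embeds equivariantly in $\bigoplus_{v\in V\setminus T_D}\partial_vW$. For these $v$ we have $\pi_D\subset\pi_v$. So $\pi_D$ acts on $dW$ through a finite group.

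The image of $\pi$ in $GL(dW)$ is generated by finitely many finite normal subgroups, and is therefore finite. By Lemma \ref{lem:loops}, each $\partial_ig$ is algebraic along every $v\in V$. By Lemma \ref{lem:intersection}, it is algebraic.
\QED

\begin{corollary} \label{cor:uniform}
Let $V$ be finite and not contained in two hyperplanes. For each $n$ there is an $n'$, depending only on $V$ and $n$, with the following property. If a holomorphic function $f$ satisfies an equation of order and degree at most $n$ on each line with direction in $V$, then it satisfies equations (\ref{eq:hol}) of order and degree at most $n'$.
\end{corollary}

{\it Proof}\/.
By Fact \ref{fact:constants}, the radical differential ideal over $Q(z)$ generated by the equations (\ref{eq:wr}) for $v\in V$ has finitely many prime components. The generic zero of each component is realized by a meromorphic function (Fact \ref{fact:seidenberg}), which is holonomic by Theorem \ref{th:directions}. Choose an $n'$ which works for these finitely many functions. The linear dependence of the $z^\beta\partial_i^jf$ with $|\beta|,j\le n'$ over the constants is expressed by the vanishing of determinants in their derivatives. So it passes from the generic zeros to all zeros.
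\QED

\section{Exponents in Two Variables} \label{sec:two}

Let $C$ be a compact Riemann surface with prime form $E$ and distinct base points $p_0,q_0$. The integral of the third kind is
$$ \Pi_C(p,q)=\log\frac{E(p,q)E(p_0,q_0)}{E(p,q_0)E(p_0,q)} . $$
We use the following classical properties \cite[Chapter II]{Fay}. The function $\exp\Pi_C$ is meromorphic on the square of the universal cover of $C$. Away from the curves lying over $p=q_0$ and $q=p_0$, it has no poles and vanishes exactly over the diagonal, to order one. For fixed generic $q$, the form $d_p\Pi_C$ is a meromorphic differential on $C$ itself, and likewise with $p$ and $q$ exchanged.

\begin{theorem} \label{th:two}
A holomorphic function $g(x,y)$ is abelian along both axes if and only if, on some non-empty open set,
\begin{equation} \label{eq:two}
 g=c(x,y)+\sum_ja_j(x)b_j(y)+\sum_j\mu_j\,\Pi_{C_j}\bigl(p_j(x),q_j(y)\bigr).
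\end{equation}
Here the sums are finite, $c,a_j,b_j$ are abelian integrals, $\mu_j\in\CC$, and $p_j,q_j$ are local inverses of non-constant meromorphic functions on a compact Riemann surface $C_j$.
\end{theorem}

{\it Proof}\/.
Every term of (\ref{eq:two}) is abelian along both axes. For the converse we subtract such terms from $g$ until it becomes algebraic. We write $k_x,k_y,K_y$ for the fields attached to the axes.

\medskip
{\it Step 1: the form of $dg$.}
The function $\varphi=\partial_yg$ is holonomic and lies in $k_y$, and $\partial_x\varphi\in k_x\cap k_y=k$. Take a Picard-Vessiot ring over $k$ containing $\varphi$. For $\sigma$ in its Galois group, $\sigma\varphi-\varphi$ is killed by $\partial_x$ and is algebraic along the $y$-axis. So it lies in $k$. Hence
$$ \sigma\varphi=\varphi+\sum_j\chi_j(\sigma)r_j , $$
where the $\chi_j$ are additive characters, and the $r_j\in k$ are killed by $\partial_x$ and are linearly independent over $K$.

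Regard $\chi_j$ as an element $\alpha_j$ of the ring, so that $\sigma\alpha_j=\alpha_j+\chi_j(\sigma)$. The first derivatives of $\alpha_j$ and the element $\varphi-\sum\alpha_jr_j$ are invariant, so they lie in $k$. It follows that $\sum_j\alpha_j\partial_y^nr_j\in k_y$ for all $n$. The Wronskian of the $r_j$ is non-zero, so $\alpha_j\in k_y$.

If $\partial_y\alpha_j$ had no $\partial_y$-primitive in $k$, then $k(\alpha_j)$ would be transcendental over $k$ and linearly disjoint from $kK_y$, by Fact \ref{fact:constants}. This contradicts $\alpha_j\in k_y$. So after subtracting an element of $k$ we may assume that $\partial_y\alpha_j=0$. Treat $\partial_xg$ in the same way and apply Fact \ref{fact:seidenberg}. We obtain
$$ dg=\sum_j\alpha_j(x)r_j(y)\,dy+\sum_j\beta_j(y)s_j(x)\,dx+\eta , $$
with abelian integrals $\alpha_j,\beta_j$, algebraic functions $r_j,s_j$, and an algebraic $1$-form $\eta$.

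Let $X_1$ and $X_2$ be compact Riemann surfaces over the $x$-line and the $y$-line on which $\alpha_j',s_j$ and $\beta_j',r_j$, respectively, are meromorphic. Then $d\eta$ is rational on $X_1\times X_2$. So $\eta$ differs from the average of its conjugates over $\CC(X_1\times X_2)$ by a closed algebraic form. After subtracting an abelian integral from $g$, we may assume that $\eta$ is rational on $X_1\times X_2$.

\medskip
{\it Step 2: residues.}
Let $D$ run over the irreducible polar curves of $\eta$ which are not fibres of a projection, and let $\hat D$ be the normalization. Remove a non-empty finite set from $X_i$ to obtain $B_i$ such that the following hold. The one-variable differentials above are holomorphic on the $B_i$. The form $\eta$ has no poles on $B_1\times B_2$ other than the curves $D$. The maps $\hat D\to X_i$ are unramified over $B_i$, and the base points of $\Pi_{\hat D}$ do not lie over $B_i$.

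The form $dg$ is closed and meromorphic on the universal cover $\tilde B_1\times\tilde B_2$. Its residue along a curve over $D$ is constant, and equals the residue of $\eta$ restricted to a horizontal slice. Since $D$ is irreducible, it is a number $\mu_D$ depending only on $D$. Put
$$ g_D=\sum_{p,q}\Pi_{\hat D}(p(x),q(y)), $$
where $p:\tilde B_1\to\hat D$ and $q:\tilde B_2\to\hat D$ run over all lifts of the maps to $X_1$ and $X_2$. Each of them is lifted further, in any way, to the universal cover of $\hat D$. Then $\exp g_D$ is holomorphic and vanishes exactly over $D$, to order one.

Replace $g$ by $g-\sum\mu_Dg_D$. Now $dg$ has no residues, so $g$ is a single-valued meromorphic function on $\tilde B_1\times\tilde B_2$. The form $d_xg$ is invariant under $\pi_1(B_1)$. This was true before the replacement, and $d_xg_D$ is a sum of traces of differentials from $\hat D$ to $X_1$. Likewise $d_yg$ is invariant under $\pi_1(B_2)$.

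\medskip
{\it Step 3: periods.}
For $\gamma_i\in\pi_1(B_i)$, the function $(\gamma_1-1)g$ depends only on $y$, and $(\gamma_2-1)g$ depends only on $x$. As $\gamma_1$ and $\gamma_2$ commute, $(\gamma_1-1)(\gamma_2-1)g$ is a constant, additive in each $\gamma_i$. Every homomorphism $\pi_1(B_i)\to\CC$ is the period map of an algebraic differential regular on the affine curve $B_i$. So we can make all these constants zero by subtracting a sum of products $a(x)b(y)$.

Now $(\gamma_1-1)g$ is a single-valued abelian integral on $B_2$, hence algebraic. It is additive in $\gamma_1$. Subtracting a sum of products $a(x)b(y)$ with $b$ algebraic and single-valued on $B_2$, we make $g$ invariant under $\pi_1(B_1)$. This does not change $(\gamma_2-1)g$. The symmetric operation makes $g$ invariant under $\pi_1(B_2)$ as well.

The remaining function is single-valued on $B_1\times B_2$ and abelian along both axes. So it is algebraic along both axes, and algebraic by Lemma \ref{lem:intersection}.
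\QED

\begin{example} \rm
The last sum in (\ref{eq:two}) cannot be omitted. Let $\sigma,\zeta,\wp$ be the Weierstrass functions, put $x=\wp(s)$ and $y=\wp(t)$, and consider
$$ f=\frac{\sigma(s-t)}{\sigma(s)\sigma(t)},\qquad
 \frac{\partial_xf}{f}=\frac1{\wp'(s)}\left(\frac{\wp'(s)+\wp'(t)}{2(x-y)}-\zeta(t)\right). $$
The last expression is algebraic in $x$. By symmetry, $f$ is separately holonomic.

Let $\omega_i$ be the periods and $\eta_i$ the quasi-periods. Continuation along $s\mapsto s+n\omega_1$ adds $-n\eta_1t$ to $\log f$, and continuation along $t\mapsto t+n\omega_2$ adds $-n\eta_2s$, up to constants. By Legendre's relation, their commutator adds $\pm2\pi in^2$. On the other hand, for suitable $n$ both continuations add only constants to any given finite set of abelian integrals, so their commutator fixes every polynomial in them. Hence $\log f$ is not such a polynomial.
\end{example}

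\section{Applications to Optimization and Statistics} \label{sec:appl}

The theorems describe the range of the holonomic gradient descent. Suppose that we want to transport a real analytic objective function by a linear equation with polynomial coefficients on every search line. If all directions are allowed, or merely $2d-1$ directions in general position, then the function must be holonomic. Choosing a new equation for each line gives no new functions.

If only coordinate directions are used, the class is larger for $d\ge2$, and it is given by (\ref{eq:main}). Its members are still controlled by Pfaffian systems with rational coefficients, because both $h_\alpha$ and $g_\alpha$ are holonomic. Once the decomposition is known, one can transport these functions along any path which avoids their singular loci, as in \cite[Algorithm 1]{HGD}. The search direction is then obtained from
$$ \nabla f=\sum_\alpha e^{g_\alpha}\left(\nabla h_\alpha+h_\alpha\nabla g_\alpha\right). $$

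We next consider the normalizing constant $F(\theta)=\int e^{\theta\cdot t}\,d\mu(t)$ of an exponential family, where $\mu$ is a positive measure on ${\bf R}^d$. If $F$ is finite for all real $\theta$, then it is entire. This is the case for the Fisher-Bingham family, and for every family with a finite base measure and bounded sufficient statistics. Theorem \ref{th:branches} gives the following criterion, which makes no algebraic assumption on $\mu$.

\begin{corollary}
Suppose that $F$ is finite on ${\bf R}^d$. Then $F$ is holonomic if and only if, for all $\theta$ in some non-empty open subset of ${\bf R}^d$, the $d$ one-parameter subfamilies obtained by varying one coordinate of $\theta$ have holonomic normalizing constants.
\end{corollary}

The full conditional densities of a joint density are its normalized restrictions to lines parallel to the axes. Hence a positive real analytic density on a connected open set has holonomic full conditionals exactly when it is an analytic continuation of a sum (\ref{eq:main}). For conditionals in prescribed exponential families, Arnold and Strauss \cite{AS} found bivariate densities with exponents $\sum a_j(x)b_j(y)$. Theorems \ref{th:structure} and \ref{th:two} give the corresponding description for holonomic conditionals, with no family prescribed.

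Two problems are left open. One is to compute the decomposition (\ref{eq:main}) from the equations on lines, and to estimate the number $n'$ in Corollary \ref{cor:uniform}. The other is to list the exponents for $d\ge3$ as explicitly as in Theorem \ref{th:two}.

\section{Appendix: Introduction to Differential Fields}

We collect the published results used above. All fields have characteristic zero, and the derivations commute.

\begin{fact} \label{fact:constants} \rm
(\cite[Chapters II and III]{Kolchin}, \cite[Chapter III]{Kaplansky}.)
Let $E\subset E'$ be fields with one or several derivations. Then $E$ and the constants of $E'$ are linearly disjoint over the constants of $E$. Elements $w_1,\ldots,w_r$ are linearly dependent over the constants if and only if all determinants $\det(\partial^{\beta_i}w_j)$ vanish. For one derivation the Wronskian suffices.

For one derivation, if $\partial\alpha\in E$ has no primitive in $E$, then $\alpha$ is transcendental over $E$ and $E(\alpha)$ has no new constants.

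A radical differential ideal of differential polynomials in finitely many unknowns over $E$ is a finite intersection of prime differential ideals.
\end{fact}

\begin{fact} \label{fact:universal} \rm
(\cite{McGrail}.)
Every countable differential field embeds in an uncountable saturated differentially closed field $\Omega$, which we call universal. It is algebraically closed. For every countable differential subfield $\kappa$, the following hold.
\begin{enumerate}
\item Every finitely generated differential extension of $\kappa$ embeds in $\Omega$ over $\kappa$.
\item Every differential embedding $\kappa\to\Omega$ extends to a differential automorphism of $\Omega$.
\item An element with a finite orbit under ${\rm Aut}(\Omega/\kappa)$ is algebraic over $\kappa$.
\end{enumerate}
\end{fact}

\begin{fact} \label{fact:seidenberg} \rm
(Seidenberg's embedding theorem, \cite[Theorem 1]{PPR}.)
Let $E$ be a countable differential field of meromorphic functions on a domain $U\subset\CC^d$. Every finitely generated differential extension of $E$ embeds, over $E$, in the field of meromorphic functions on some subdomain of $U$.
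\end{fact}

\begin{fact} \label{fact:pv} \rm
(\cite[Chapter 1 and Appendix D]{vdPS}.)
Let $E$ be an algebraically closed field with one or several derivations, and let $C$ be its field of constants. Let $Y$ be an invertible matrix over an extension field with the same constants, such that each $(\partial_iY)Y^{-1}$ has entries in $E$. The ring $S=E[Y,1/\det Y]$ is called a Picard-Vessiot ring. Its differential automorphisms over $E$ form a connected linear algebraic group $G$ over $C$. We have $S^G=E$, and $S\cong E\otimes_CC[G]$ as $E$-algebras, with $G$ acting by right translations.

For one derivation, the Lie algebra of $G$ consists of the $E$-linear derivations of $S$ which commute with it. Moreover, $S$ is the set of elements of its fraction field which satisfy a non-zero linear differential equation over $E$.
\end{fact}

\begin{fact} \label{fact:groups} \rm
Let $G$ be a connected linear algebraic group over an algebraically closed field. It is the semidirect product of its unipotent radical and a connected reductive group $L$. The group $L$ and its irreducible representations are defined over any algebraically closed subfield, and its rational representations are completely reducible \cite{Milne}. Every invertible regular function on $G$ is a scalar multiple of a character \cite{Rosenlicht}. The Picard group of $G$ is finite \cite{FI}.
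\end{fact}

\begin{thebibliography}{99}
\bibitem{AS} B.~C.~Arnold, D.~J.~Strauss, Bivariate distributions with conditionals in prescribed exponential families, J. Roy. Statist. Soc. B 53 (1991), 365--375.
\bibitem{BCE} R.~Balan, P.~Casazza, D.~Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.
\bibitem{BM} S.~Bochner, W.~T.~Martin, {\it Several Complex Variables}, Princeton University Press, 1948.
\bibitem{Buium} A.~Buium, {\it Differential Algebraic Groups of Finite Dimension}, Lecture Notes in Math. 1506, Springer, 1992.
\bibitem{CS} P.~J.~Cassidy, M.~F.~Singer, Galois theory of parameterized differential equations and linear differential algebraic groups, IRMA Lect. Math. Theor. Phys. 9 (2007), 113--155.
\bibitem{Fay} J.~D.~Fay, {\it Theta Functions on Riemann Surfaces}, Lecture Notes in Math. 352, Springer, 1973.
\bibitem{FI} R.~Fossum, B.~Iversen, On Picard groups of algebraic fibre spaces, J. Pure Appl. Algebra 3 (1973), 269--280.
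\bibitem{HS} W.~A.~Harris, Y.~Sibuya, The reciprocals of solutions of linear ordinary differential equations, Adv. Math. 58 (1985), 119--132.
\bibitem{Kaplansky} I.~Kaplansky, {\it An Introduction to Differential Algebra}, Hermann, 1957.
\bibitem{Kolchin} E.~R.~Kolchin, {\it Differential Algebra and Algebraic Groups}, Academic Press, 1973.
\bibitem{McGrail} T.~McGrail, The model theory of differential fields with finitely many commuting derivations, J. Symbolic Logic 65 (2000), 885--913.
\bibitem{Milne} J.~S.~Milne, {\it Algebraic Groups}, Cambridge University Press, 2017.
\bibitem{MOS} A.~Minchenko, A.~Ovchinnikov, M.~F.~Singer, Unipotent differential algebraic groups as parameterized differential Galois groups, J. Inst. Math. Jussieu 13 (2014), arXiv:1301.0092.
\bibitem{HGD} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei, N.~Takayama, A.~Takemura, Holonomic gradient descent and its application to the Fisher-Bingham integral, Adv. Appl. Math. 47 (2011), 639--658. Numbering follows the preprint of September 2010.
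\bibitem{PPR} D.~Pavlov, G.~Pogudin, Yu.~P.~Razmyslov, From algebra to analysis: new proofs of theorems by Ritt and Seidenberg, Proc. Amer. Math. Soc. 150 (2022), arXiv:2107.03012.
\bibitem{vdPS} M.~van der Put, M.~F.~Singer, {\it Galois Theory of Linear Differential Equations}, Springer, 2003.
\bibitem{Ronkin1} A.~L.~Ronkin, Quasipolynomials, Funct. Anal. Appl. 12 (1978).
\bibitem{Ronkin2} L.~I.~Ronkin, On entire functions of $n$ variables being quasipolynomials in one the variables, Mat. Fiz. Anal. Geom. 3 (1996), 131--141.
\bibitem{Rosenlicht} M.~Rosenlicht, Toroidal algebraic groups, Proc. Amer. Math. Soc. 12 (1961), 984--988.
\bibitem{Singer} M.~F.~Singer, Algebraic relations among solutions of linear differential equations, Trans. Amer. Math. Soc. 295 (1986), 753--763.
\end{thebibliography}

\end{document}
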